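\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\bP{\mathbb P}\def\one{\mathbf 1}
\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cF{\mathcal F}\def\cG{\mathcal G}
\def\cI{\mathcal I}\def\cL{\mathcal L}\def\cM{\mathcal M}\def\cS{\mathcal S}
\def\cT{\mathcal T}\def\cV{\mathcal V}\def\cW{\mathcal W}
\def\eps{\varepsilon}\def\lam{\lambda}
\def\Or{\Omega_{\rm reg}}\def\Os{\Omega_{\rm sing}}

\title{Exact leading-order errors of penalty schemes for degenerate optimal stopping and hypoelliptic impulse control problems}
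\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper identifies the leading term of the penalization error for obstacle problems with arbitrarily degenerate linear operators, in any dimension and with no hypothesis on the free boundary. We assume bounded $C^{1,1}$ coefficients, bounded Lipschitz and semiconcave costs, an obstacle that is $C^2$ near its points of differentiability, and either a large discount rate or a finite horizon. At almost every point of the continuation region, the error multiplied by the penalty parameter converges to the expected discounted Lagrange multiplier at the optimal stopping position. This multiplier is either zero or exactly one half of the residual of the obstacle. If $C^2$ is strengthened to $C^3$, it is one half of the residual for almost every vertical shift of the obstacle. The same law holds, with an explicit constant, whenever stopping is restricted to an independent renewal process with gaps of finite variance. In particular, it gives the exact first-order gap between American and Bermudan prices. The proof rests on a version of Caffarelli's dichotomy for free boundary points that needs no ellipticity. For smooth data satisfying the parabolic H\"ormander condition and a large discount rate, we also obtain the exact first-order error for the quasi-variational inequalities of two-regime switching and of impulse control with a class of smooth convex costs. Continuous controls are not treated.
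\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the penalty approximation of the obstacle problem
\begin{equation}\label{eq:vi}
\max\{-\cL u-\ell,\ u-\psi\}=0\quad\text{in }\R^d,\qquad
\cL u=\tfrac12{\rm tr}(\sigma\sigma^TD^2u)+b\cdot Du-\lam u,
\end{equation}
and of quasi-variational inequalities (QVIs), in which the obstacle $\psi=\cM u$ depends on the solution. We impose no ellipticity or rank condition on $\sigma$ in \eqref{eq:vi}. The penalty scheme with parameter $\rho>0$ is
\begin{equation}\label{eq:pen}
-\cL u^\rho-\ell+\rho(u^\rho-\psi)^+=0 .
\end{equation}
The function $u$ is the value of an optimal stopping problem for a diffusion $X$, and $u^\rho$ is the value when stopping is only possible at the arrivals of a Poisson process of intensity $\rho$ \cite{DW02,Liang}. Replacing these arrivals by equally spaced dates gives the Bermudan approximation of an American option.

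Upper bounds for these errors are well understood. For semiconcave obstacles both approximations are of first order \cite{BP,Jak}. Reisinger and Zhang \cite{RZ} extended the penalty bound, up to logarithmic factors, to degenerate systems of Hamilton--Jacobi--Bellman QVIs, and observed first-order convergence numerically. Further rates for reflected backward equations are given in \cite{JLZ,LP}. A bound, however, does not say whether $\rho(u^\rho-u)$ converges, or to what. This information is needed to predict the size of the error, and to justify the extrapolation that has been applied to Bermudan prices since \cite{GJ}.

The leading term has been found in one space dimension. Dupuis and Wang \cite{DW02,DW05} determined it for perpetual options on a geometric Brownian motion, and the shift of the stopping boundary was studied in \cite{Chernoff,LYA}. For vanilla options in the Black--Scholes model, the first-order corrections were derived formally, by matched asymptotic expansions, in \cite{How,HRW}. These arguments rely on explicit solutions or on a well-behaved stopping boundary. In several dimensions the free boundary can be singular even for the Laplacian \cite{Caf}, and for degenerate operators its regularity has been studied under special structural conditions, as in \cite{DGP}. We know of no earlier identification of the leading term for general multidimensional diffusions.

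Our main result provides one. Let $\tau$ be the hitting time of the action region $\{u=\psi\}$, and let $m=\cL\psi+\ell$ be the residual of the obstacle. Assume bounded $C^{1,1}$ coefficients, bounded Lipschitz and semiconcave costs, a large discount rate, and that $\psi$ is $C^2$ near its points of differentiability. Then, for almost every $x$ with $u(x)<\psi(x)$,
\begin{equation}\label{eq:main}
\lim_{\rho\to\infty}\rho\,(u^\rho-u)(x)=\E\big[e^{-\lam\tau}\mu(X_\tau)\big],
\qquad \mu(X_\tau)\in\big\{0,\ \tfrac12m(X_\tau)\big\},
\end{equation}
where $\mu$ is the pointwise Lagrange multiplier $\cL u+\ell$ (Theorem \ref{thm:main}). With $C^3$ in place of $C^2$, we have $\mu(X_\tau)=\frac12m(X_\tau)$ for almost every vertical shift of $\psi$ (Theorem \ref{thm:generic}). Waiting for the first Poisson arrival after $\tau$ costs $\rho^{-1}\E[e^{-\lam\tau}m(X_\tau)]$ to leading order, so the best possible rule generically saves exactly one half of this amount.

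More generally, let stopping be allowed at times whose gaps are independent copies of $\delta\xi$, with $\E\xi=1$ and $\E\xi^2<\infty$. Then the error divided by $\delta$ converges to $\frac12\E\xi^2$ times the limit in \eqref{eq:main}. On a finite horizon the discount rate need not be large. For example, in multi-asset models with coefficients as above, the American and Bermudan prices of a basket put with $k$ exercise dates satisfy
$$
P-P_k=\frac{rKT}{4k}\,\E\big[e^{-r\tau};\ \text{early exercise}\big]+o(1/k)
$$
for almost every initial state, maturity $T$ and strike $K$ for which immediate exercise is not optimal (Corollary \ref{cor:put}).

Two difficulties arise in the proof. The first is to describe the free boundary without ellipticity. We rescale the solution only in the directions of the noise. Semiconcavity, the regularity property exploited in \cite{RZ}, implies that $u$ is differentiable in \emph{all} directions at $X_\tau$. This makes the drift and the Lie brackets negligible, so the limits solve the classical obstacle problem on the noise space. The monotonicity formula of Weiss \cite{Weiss} is available only for these limits, but a compactness argument turns it into an analogue of Caffarelli's dichotomy between regular and singular points (Theorem \ref{thm:class}). Compactness was used for a similar purpose in \cite{BT}, for uniformly elliptic operators with rough coefficients.

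The second difficulty is that singular points can be hit with positive probability, and we have no uniqueness of blow-ups there. We show that they contribute nothing at first order. Depending on the rank of the blow-up, the process has many nearly free opportunities to stop either just after $\tau$ or just before it.

We also determine the leading error term for QVIs with smooth hypoelliptic operators and a large discount rate (Theorem \ref{thm:qvi}). For two-regime switching, and for a class of smooth convex impulse costs, this requires no hypothesis on the solution. Unlike the bounds in \cite{RZ}, our results do not cover continuous controls or exogenous regime changes, and they give no rate for the remainder.

Section \ref{sec:setting} contains the assumptions, and Section \ref{sec:structure} classifies the points of the action region. The error formulas are proved in Section \ref{sec:error} and extended to QVIs and to finite horizons in Sections \ref{sec:qvi} and \ref{sec:finite}. Three proofs are deferred to Appendix \ref{app}.

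\section{Obstacle problems and restricted stopping times}\label{sec:setting}

Let $W$ be an $n$-dimensional Brownian motion with augmented filtration $(\cF_t)$, and let $X=X^x$ solve $dX=b(X)\,dt+\sigma(X)\,dW$ with $X_0=x\in\R^d$. For a stopping time $\theta$ with values in $[0,\infty]$ put
\begin{equation}\label{eq:J}
J(x,\theta)=\E\Big[\int_0^\theta e^{-\lam t}\ell(X_t)\,dt+e^{-\lam\theta}\psi(X_\theta)\Big],\qquad u(x)=\inf_\theta J(x,\theta).
\end{equation}
Discounted terms are zero at $\theta=\infty$. We write
$$
v=\psi-u\ge0,\qquad \cS=\{v=0\},\qquad \cC=\{v>0\},\qquad \tau=\inf\{t\ge0: X_t\in\cS\}.
$$
The letters $C,c$ denote positive constants that may change from line to line. A function $\phi$ is semiconcave if $\phi-C|x|^2$ is concave for some $C$.

\begin{Assumption}\label{h:data}
The coefficients $b,\sigma$ are bounded and have bounded Lipschitz derivatives. The costs $\ell,\psi$ are bounded, Lipschitz and semiconcave. The rate $\lam>0$ is large enough, in terms of $b$ and $\sigma$, for $u$ to be Lipschitz and semiconcave for all such costs.
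\end{Assumption}

The existence of such a threshold for $\lam$ is standard; see \cite[Propositions 4.2 and 4.3]{RZ}. The size of $\lam$ is used for nothing else.

\begin{Definition}\label{def:tame}
A point $x$ is \emph{tame} if there are $d$ linearly independent vectors $p$ such that
$$\liminf_{h\downarrow0}h^{-2}\big(2u(x)-u(x+hp)-u(x-hp)\big)<\infty .$$
The set of tame points is denoted by $\cD$.
\end{Definition}

Almost every point is tame, by Alexandrov's theorem. At a tame point the superdifferential of $u$ has zero width in $d$ independent directions, so $u$ is differentiable there.

\begin{Assumption}\label{h:obs}
The obstacle $\psi$ is $C^2$ in a neighbourhood of each point of $\cS\cap\cD$.
\end{Assumption}

\begin{Example}\label{ex:obs}
At a point of $\cS\cap\cD$, the semiconcave function $\psi$ is touched from below by a function that is differentiable there, and is therefore itself differentiable. Hence (H.\ref{h:obs}) holds if $\psi$ is $C^2$ near each of its points of differentiability. This covers every minimum of finitely many $C^2$ functions whose gradients differ where their values agree.
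\end{Example}

We recall the following facts on optimal stopping \cite[Appendix D]{KS}. The bounded submartingale $e^{-\lam t}u(X_t)+\int_0^te^{-\lam s}\ell(X_s)\,ds$ is the sum of a uniformly integrable martingale and a continuous nondecreasing process $A$. Here $A_0=0$, and $A$ increases only when $X\in\cS$. Consequently
\begin{equation}\label{eq:regret}
J(x,\theta)-u(x)=\E\big[A_\theta+e^{-\lam\theta}v(X_\theta)\big],
\end{equation}
also for stopping times that use additional randomness independent of $W$. The smallest optimal stopping time is $\tau$, and the largest is $\tau^+=\inf\{t:A_t>0\}$. Since $\psi$ is bounded, Lipschitz and semiconcave,
\begin{equation}\label{eq:wait}
\E\big[A_t+e^{-\lam t}v(X_t)\big]-v(x)=J(x,t)-\psi(x)\le Ct,\qquad t\ge0 .
\end{equation}
We define the \emph{residual} and the \emph{multiplier}, wherever they exist, by
$$
m=\cL\psi+\ell,\qquad \mu(x)=\lim_{t\downarrow0}t^{-1}\E[A_t].
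$$
Thus $\mu$ is $\cL u+\ell$, with the generator understood pointwise. By \eqref{eq:wait}, $m$ and $\mu$ are bounded above on $\cS$.

The next lemma, proved in Appendix \ref{app}, gives smooth fit in all directions. It is a stochastic version of the differentiability of value functions along optimal trajectories \cite{CS}. A different route to smooth fit, through probabilistic regularity of the boundary, is taken in \cite{DP}.

\begin{Lemma}\label{lem:tame}
Suppose (H.\ref{h:data}) holds. If $x\in\cD$ and $\eta\le\tau^+$ is a stopping time, then $X_\eta\in\cD$ a.s.\ on $\{\eta<\infty\}$.
\end{Lemma}

Finally, we describe the restricted problem.

\begin{Assumption}\label{h:ren}
The variables $\xi,\xi_1,\xi_2,\dots$ are positive, i.i.d.\ and independent of $W$, with $\E\xi=1$ and $c_\xi:=\frac12\E\xi^2<\infty$.
\end{Assumption}

Let $\Xi_k=\xi_1+\dots+\xi_k$, and call $\delta\Xi_1,\delta\Xi_2,\dots$ the \emph{inspection times}. A stopping time of the filtration generated by $W$ and the past inspection times is \emph{admissible} if it equals an inspection time or $\infty$. Let $u_\delta(x)$ be the infimum of $J(x,\theta)$ over admissible $\theta$. This is a discounted problem in discrete time, and $u_\delta$ is the unique bounded solution of
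\begin{equation}\label{eq:dp}
u_\delta(x)=\E\Big[\int_0^{\delta\xi}e^{-\lam t}\ell(X_t)\,dt+e^{-\lam\delta\xi}\min(u_\delta,\psi)(X_{\delta\xi})\Big].
\end{equation}
For exponential $\xi$ and $\delta=1/\rho$, equation \eqref{eq:dp} is the resolvent form of \eqref{eq:pen}, so $u_\delta=u^\rho$ and $c_\xi=1$. The Bermudan approximation has $\xi\equiv1$ and $c_\xi=\frac12$.

\section{Structure of the action region}\label{sec:structure}

In this section we assume (H.\ref{h:data}) and (H.\ref{h:obs}), fix $x_0\in\cS\cap\cD$, and put $m_0=m(x_0)$. We rescale $v$ in the directions of the noise:
$$
v_{x,r}(z)=r^{-2}v\big(x+r\sigma(x)z\big),\qquad z\in\R^n .
$$
A \emph{blow-up} at $x_0$ is a locally uniform limit of $v_{x_k,r_k}$, where
\begin{equation}\label{eq:seq}
x_k\to x_0,\qquad r_k\to0,\qquad v(x_k)=O(r_k^2).
\end{equation}
It is \emph{centred} if $x_k=x_0$ for all $k$.

\begin{Lemma}\label{lem:blow}
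Every sequence satisfying \eqref{eq:seq} has a subsequence that yields a blow-up $V\ge0$. It has bounded second derivatives, and $\frac12\Delta V=m_0\one_{\{V>0\}}$ a.e. Let $X^k,A^k$ be the processes started from $x_k$, and let $W^k_t=W_{r_k^2t}/r_k$. Along the subsequence, for each $N$,
\begin{gather}
\E\sup_{t\le N}\big|r_k^{-2}v(X^k_{r_k^2t})-V(W^k_t)\big|\to0,\label{eq:vconv}\\
\sup_{\theta\le N}\Big|r_k^{-2}\E A^k_{r_k^2\theta}-m_0\E\int_0^\theta\one_{\{V=0\}}(W^k_t)\,dt\Big|\to0,\label{eq:Aconv}
\end{gather}
where $r_k^2\theta$ ranges over stopping times, possibly randomized.
\end{Lemma}

\begin{proof}
The function $v$ is semiconvex near its minimum point $x_0$ and differentiable at $x_0$. Hence
\begin{equation}\label{eq:fit}
\text{the Lipschitz constant of $v$ on $B_\eps(x_0)$ tends to $0$ as $\eps\to0$.}
\end{equation}
The Burkholder--Davis--Gundy inequality gives, for all $x$ and $t\le1$,
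\begin{equation}\label{eq:euler}
\E\sup_{s\le t}|X^x_s-x-\sigma(x)W_s|^2\le Ct^2 .
\end{equation}

Write $v_k=v_{x_k,r_k}$. By \eqref{eq:wait}, \eqref{eq:euler} and the Lipschitz continuity of $v$, we have $\E v_k(W_t)\le C(1+t)$ for $t\le r_k^{-2}$. Moreover, $v_k+C|z|^2$ is nonnegative and convex for $|z|\le c/r_k$. The supremum of such a function over $B_R$ is at most $2^n$ times its mean over $B_{2R}$. Taking $t=R^2$, and using the boundedness of $v$ for $|z|\ge c/(2r_k)$, we obtain $v_k(z)\le C(1+|z|^2)$ on $\R^n$. Therefore a subsequence converges locally uniformly to a semiconvex function $V\ge0$.

Fix $z\in\R^n$ and, more generally, start $X^k$ from $x_k+r_k\sigma(x_k)z$. By \eqref{eq:euler},
$$
\sup_{t\le N}\big|X^k_{r_k^2t}-x_k-r_k\sigma(x_k)(z+W^k_t)\big|=O(r_k^2)\quad\text{in }L^2 .
$$
Together with \eqref{eq:fit}, the global Lipschitz bound for $v$ and the growth bound for $v_k$, this proves \eqref{eq:vconv}, with $V(z+W^k_t)$ in place of $V(W^k_t)$.

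Next apply It\^o's formula to a $C^2_b$ function that agrees with $\psi$ near $x_0$. The probability of leaving this neighbourhood before time $Nr_k^2$ is $o(r_k^2)$. Thus $J(X^k_0,r_k^2\theta)-\psi(X^k_0)=r_k^2(m_0\E\theta+o(1))$, and \eqref{eq:regret} yields
\begin{equation}\label{eq:Aid}
r_k^{-2}\E A^k_{r_k^2\theta}=V(z)+m_0\E\theta-\E V(z+W^k_\theta)+o(1),
\end{equation}
uniformly in $\theta\le N$.

Since $A^k\ge0$, constant times $\theta$ give $\frac12\Delta V\le m_0$ in distributions. With semiconvexity, this bounds $D^2V$. Now let $\theta$ be the minimum of $N$ and the exit time of $z+W^k$ from a closed ball in $\{V>0\}$. By \eqref{eq:vconv}, the probability that $X^k$ hits $\cS$ before $r_k^2\theta$ tends to zero. If we also stop at this hitting time, the left side of \eqref{eq:Aid} vanishes. It follows that $\frac12\Delta V=m_0$ in $\{V>0\}$. As $D^2V=0$ a.e.\ on $\{V=0\}$, the equation for $V$ is proved. Finally, It\^o's formula turns \eqref{eq:Aid} with $z=0$ into \eqref{eq:Aconv}.
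\end{proof}

The following theorem is our substitute for a regularity theory of the free boundary.

\begin{Theorem}\label{thm:class}
Suppose (H.\ref{h:data}) and (H.\ref{h:obs}) hold, and let $x_0\in\cS\cap\cD$. Then $m_0\ge0$, the multiplier $\mu(x_0)$ exists, and exactly one of the following holds.
\begin{enumerate}[(i)]
\item \emph{Singular point:} $\mu(x_0)=0$, and every centred blow-up is a nonnegative quadratic form with trace $m_0$.
\item \emph{Regular point:} $\mu(x_0)=m_0/2>0$, and every blow-up is either zero or of the form $m_0((y+\nu\cdot z)^-)^2$ with $y\in\R$ and $|\nu|=1$. Centred blow-ups have the latter form with $y=0$.
\item $\mu(x_0)=m_0>0$, and $x_0$ is an interior point of $\cS$.
\end{enumerate}
\end{Theorem}

\begin{proof}
A centred blow-up satisfies $0\le\E V(W_t)\le m_0t$ by \eqref{eq:Aid}. Hence $m_0\ge0$, and if $m_0=0$, then $V=0$ and (i) holds by \eqref{eq:Aconv}. Assume from now on that $m_0>0$. Put $V_R(z)=R^{-2}V(Rz)$ and
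$$
\cW(V)=\frac1\omega\Big(\int_{B_1}\big(|DV|^2+4m_0V\big)-2\int_{\partial B_1}V^2\Big),\qquad \omega=2m_0^2\int_{B_1}z_1^2\,dz .
$$
We use three classical facts \cite{Caf,Weiss} about nonnegative solutions of $\frac12\Delta V=m_0\one_{\{V>0\}}$.
\begin{itemize}
\item The function $R\mapsto\cW(V_R)$ is nondecreasing. If it is constant on an interval, then $V$ is homogeneous of degree two on the corresponding annulus.
\item The homogeneous solutions are $0$, the half-space solutions $m_0((\nu\cdot z)^-)^2$, and the nonnegative quadratic forms with trace $m_0$. Their energies $\cW$ are $0$, $\frac12$ and $1$, respectively.
\item If $0\in\partial\{V>0\}$, then all limits of $V_R$ as $R\to0$ are nonzero homogeneous solutions.
\end{itemize}

\emph{Step 1: If a blow-up $V\not\equiv0$ has $\lim_{R\to\infty}\cW(V_R)\le\frac12$, then it is a translate of a half-space solution.} If $V>0$ everywhere, it is a quadratic polynomial by Liouville's theorem, and the limit would be $1$. So we may move the origin to a point of $\partial\{V>0\}$, which does not change the limit. Then $\cW(V_{R})\ge\frac12$ for all $R$, so the energy is identically $\frac12$ and the claim follows.

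\emph{Step 2: Levels other than $0,\frac12,1$ cannot be crossed upwards as the scale decreases.} Let $\Phi(x,r)=\cW(v_{x,r})$ and $\gamma\notin\{0,\frac12,1\}$. We claim that there is $\eps>0$ such that, for $|x-x_0|\le\eps$ and $\sqrt{v(x)}\le r\le\eps$,
\begin{equation}\label{eq:cross}
\Phi(x,r)\le\gamma\quad\Longrightarrow\quad\Phi(x,sr)\le\gamma\ \text{ for all }s\in[\tfrac14,\tfrac12].
\end{equation}
Note that $\cW$ is continuous under locally uniform convergence of uniformly semiconvex functions, because their gradients converge a.e.\ and are locally bounded. If the claim failed, Lemma \ref{lem:blow} would therefore give a blow-up $V$ and $s\in[\frac14,\frac12]$ with $\cW(V)\le\gamma\le\cW(V_s)$. By monotonicity both inequalities are equalities, and $V$ is homogeneous on $B_1\setminus B_s$. Its homogeneous extension is a solution on $\R^n$, which equals $V$ in $B_1$ by uniqueness for the obstacle problem. Hence $\gamma\in\{0,\frac12,1\}$, a contradiction. By iteration, $\Phi(x,r)\le\gamma$ implies $\Phi(x,r')\le\gamma$ whenever $\sqrt{v(x)}\le r'\le r/2$.

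\emph{Step 3: Conclusion.} By Lemma \ref{lem:blow}, $\Phi(x_0,r)$ stays bounded as $r\to0$, and by Step 2 it has a limit $\Phi_0$. Every centred blow-up thus has constant energy $\Phi_0$ and is homogeneous. So $\Phi_0\in\{0,\frac12,1\}$, and \eqref{eq:Aconv} with $\theta=1$ gives $\mu(x_0)=(1-\Phi_0)m_0$. The case $\Phi_0=1$ is (i).

Let $\gamma>\Phi_0$ be as in Step 2, and choose a small $r_0$ with $\Phi(x_0,r_0)<\gamma$. Then $\Phi(x,r_0)\le\gamma$ for $x$ near $x_0$, and so $\Phi(x,r)\le\gamma$ for $\sqrt{v(x)}\le r\le r_0/2$. Consequently \emph{every} blow-up satisfies $\lim_{R\to\infty}\cW(V_R)\le\Phi_0$. If $\Phi_0=\frac12$, Step 1 gives (ii). If $\Phi_0=0$, Step 1 shows that all blow-ups vanish. A sequence $x_k\to x_0$ in $\cC$ with $r_k^2=v(x_k)$ would produce a blow-up with $V(0)=1$, so (iii) holds.
\end{proof}

For $x\in\cC\cap\cD$, Lemma \ref{lem:tame} shows that $X_\tau\in\partial\cS\cap\cD$ on $\{\tau<\infty\}$. This event therefore splits, up to a null set, into the events $\Or$ and $\Os$ on which $X_\tau$ is regular or singular.

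\section{Exact errors of penalty approximations}\label{sec:error}

Throughout this section (H.\ref{h:data})--(H.\ref{h:ren}) are in force.

\subsection{The scaled error and a one-dimensional problem}

For later use with QVIs, we allow the obstacle to be perturbed to $\psi+\delta g_\delta$, where $g_\delta$ is continuous and $0\le g_\delta\le C$. Let $g^*(x)=\limsup_{\delta\to0,\,x'\to x}g_\delta(x')$, and define $g_*$ in the same way with $\liminf$. All limits may be taken along a given sequence $\delta\to0$. For $s\ge0$ put
$$
f_\delta(x,s)=\inf_\theta\E\big[\delta^{-1}A_\theta+e^{-\lam\theta}(\delta^{-1}v+g_\delta)(X_\theta)\big],
$$
where $\theta$ is admissible for the inspection times $\delta(s+\Xi_k)$, $k\ge0$, with $\Xi_0=0$. If $g_\delta=0$, then \eqref{eq:regret} gives
\begin{equation}\label{eq:uf}
\delta^{-1}(u_\delta-u)(x)=\E f_\delta(x,\xi).
\end{equation}
For a time $\eta$, let $\delta s_\eta$ be the wait from $\eta$ until the first inspection at or after $\eta$.

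\begin{Lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item We have $\E s_t\le s+C$, and for bounded $s$ the variables $s_t$ are uniformly integrable, uniformly in $t$ and $\delta$. The same holds conditionally on $W$ at any time determined by $W$.
\item There is $C_1$ such that $0\le f_\delta(x,s)\le C_1(1+s)$.
\item If $\eta\le\tau^+$ is an $(\cF_t)$-stopping time, then $f_\delta(x,s)\le\E[e^{-\lam\eta}f_\delta(X_\eta,s_\eta)]$. Equality holds if $v(X_t)>C_1\delta$ for all $t<\eta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The renewal measure of unit intervals is bounded, so $\bP(s_t>s+l)\le C\sum_{j\ge0}\bP(\xi>l+j)$. The right side is integrable in $l$ because $\E\xi^2<\infty$, which proves (a). For (b), stop at the first inspection at or after $\tau$ and use \eqref{eq:wait}. For the inequality in (c), wait until $\eta$ and then follow the optimal rule. This rule stops at the first inspection at which $\delta^{-1}v+g_\delta=f_\delta(\cdot,0)$. By (b) it never stops where $v>C_1\delta$, which gives the equality.
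\end{proof}

Near a regular point the problem reduces to the following one. For a linear Brownian motion $B$ started from $y$, let
\begin{equation}\label{eq:cell}
\Lambda(y,s)=\inf_\theta\E\Big[\int_0^\theta\one_{\{B_t\ge0\}}\,dt+(B_\theta^-)^2\Big],
\end{equation}
where $\theta$ is finite and admissible for the inspection times $s+\Xi_k$, $k\ge0$, and may use independent randomness. Let $H$ be the first ascending ladder height of the random walk $B_{\Xi_k}-y$, and put $a=\E H^2/(2\E H)$. The next result is proved in Appendix \ref{app} by Wiener--Hopf factorization, a method that goes back in this context to \cite{Chernoff,DLT}.

\begin{Proposition}\label{prop:cell}
In \eqref{eq:cell} it is optimal to stop at the first inspection at which $B>-a$. We have $\Lambda(y,s)\le C+s$, and
$$\lim_{y\to-\infty}\Lambda(y,s)=\tfrac14\E\xi^2=\tfrac12c_\xi$$
uniformly for bounded $s$. For $y\le0$, the quantity $\E\Lambda(y,\xi)-y^2$ is negative if $y<-a$, and equals $\sqrt2\,\E\min(H,y+a)$ otherwise.
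\end{Proposition}

\subsection{Behaviour near regular and singular points}

\begin{Lemma}\label{lem:reg}
Let $x_0$ be regular, $x_\delta\to x_0$, and $v(x_\delta)/\delta\to m_0y^2$. Assume that $y<0$, or that $y=0$ and $x_\delta=x_0$. Then, uniformly for bounded $s$,
$$
m_0\Lambda(y,s)-o(1)\le f_\delta(x_\delta,s)\le m_0\Lambda(y,s)+g^*(x_0)+o(1).
$$
\end{Lemma}

\begin{proof}
It suffices to argue along subsequences. By Theorem \ref{thm:class} we may assume that $v_{x_\delta,\sqrt\delta}$ converges to $m_0((y+\nu\cdot z)^-)^2$. Put $B_t=y+\nu\cdot W_{\delta t}/\sqrt\delta$, and measure time in units of $\delta$. For admissible $\theta$ let
$$
I_N(\theta)=\E\Big[\int_0^{\theta\wedge N}\one_{\{B_t\ge0\}}\,dt+(B^-_\theta)^2\one_{\{\theta<N\}}\Big].
$$
By \eqref{eq:vconv} and \eqref{eq:Aconv}, the corresponding truncation of the cost in $f_\delta$, without $g_\delta$, equals $m_0I_N(\theta)+o(1)$ uniformly in $\theta$.

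For every $l>0$ we have $\bP(\theta\ge N)\le I_N(\theta)/l+\bP(\int_0^N\one_{\{B_t\ge0\}}dt\le l)$. By Lemma \ref{lem:basic}(a), therefore,
$$
\eps_N(\theta):=\E\big[(1+s_N)\one_{\{\theta\ge N\}}\big]\to0\quad\text{as }N\to\infty,
$$
uniformly over those $\theta$ for which $I_N(\theta)$ is at most a given constant.

Use the optimal rule $\theta^*$ of \eqref{eq:cell} before time $N$, and continue optimally afterwards. This gives $f_\delta(x_\delta,s)\le m_0\Lambda(y,s)+g^*(x_0)+C_1\eps_N(\theta^*)+o(1)$. Conversely, if $\theta$ is optimal for $f_\delta(x_\delta,s)$, then $f_\delta(x_\delta,s)\ge m_0I_N(\theta)-o(1)$, so $I_N(\theta)$ is bounded. Using $\theta$ before time $N$ in \eqref{eq:cell} gives $\Lambda(y,s)\le I_N(\theta)+C\eps_N(\theta)$. Let $\delta\to0$ and then $N\to\infty$.
\end{proof}

The next lemma shows that a path which ends at a singular point can be stopped almost for free.

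\begin{Lemma}\label{lem:sing}
Let $x\in\cC\cap\cD$ and $\eps>0$, and let $\theta_\eps$ be the first inspection time at which $v(X)\le\eps\delta$. Then, uniformly for bounded $s$,
$$\lim_{N\to\infty}\limsup_{\delta\to0}\bP\big(\Os,\ \theta_\eps\ge\tau+N\delta\big)=0 .$$
\end{Lemma}

\begin{proof}
Fix $L\ge1$, put $r=\sqrt\delta$, and define the \emph{trial times}
$$
\eta_1=\inf\{t: v(X_t)\le\eps\delta/2\},\qquad \eta_{j+1}=\inf\{t\ge\eta_j+L\delta: v(X_t)\le\eps\delta/2\}.
$$
They depend only on $W$, and $\eta_1\uparrow\tau$ as $\delta\downarrow0$. In Steps 1 and 2 we show that there are many trials: for each $k$,
\begin{equation}\label{eq:trials}
\lim_{N\to\infty}\limsup_{\delta\to0}\bP\big(\Os,\ \eta_k>\tau+N\delta\big)=0 .
\end{equation}
On $\Os$, let $Q_\delta$ be the nonnegative quadratic form closest to $v_{X_\tau,r}$ in $L^2(B_1)$. By Theorem \ref{thm:class}, $v_{X_\tau,r}-Q_\delta\to0$ locally uniformly, and the trace of $Q_\delta$ tends to $m(X_\tau)\le C$. Let $q_\delta$ be its second largest eigenvalue, with $q_\delta=0$ if $n=1$.

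\emph{Step 1: Small $q_\delta$.} Given $\gamma>0$, choose $N$ such that, with probability at least $1-\gamma$, a linear Brownian motion has $k$ zeros in $[0,N]$ at mutual distances at least $L$. Then choose $\beta>0$ with $\bP(\beta\sup_{t\le N}|W_t|^2>\eps/4)\le\gamma$. If $q_\delta\le\beta$, then $Q_\delta(z)\le\beta|z|^2$ on an $\cF_\tau$-measurable hyperplane. The strong Markov property at $\tau$ and \eqref{eq:vconv} therefore give
$$
\limsup_{\delta\to0}\bP\big(\Os,\ q_\delta\le\beta,\ \eta_k>\tau+N\delta\big)\le2\gamma .
$$

\emph{Step 2: Large $q_\delta$.} To obtain \eqref{eq:trials} it remains to show that $\bP(\Os,\,q_\delta>\beta,\,\eta_k>\tau)\to0$. If $\eta_k>\tau$, the last trial not later than $\tau$ lies within $L\delta$ of $\tau$. Go back from it while consecutive trials are exactly $L\delta$ apart. For small $\delta$ we reach an index $j<k$ with $v(X_{\eta_j})=\eps\delta/2$ and $\eta_j\le\tau\le\eta_j+kL\delta$. Fix $j$, write $\eta=\eta_j$, and let $E_\delta$ be the intersection of this last event with $\Os\cap\{q_\delta>\beta\}$. We must prove that $\bP(E_\delta)\to0$.

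Let $\tilde W_t=(W_{\eta+\delta t}-W_\eta)/r$ and $z^*=\tilde W_{(\tau-\eta)/\delta}$. On $E_\delta$ the variable $z^*$ is bounded in probability, and by \eqref{eq:euler},
$$
X_\eta+r\sigma(X_\eta)z=X_\tau+r\sigma(X_\tau)(z-z^*)+O_{\bP}(r^2),
$$
locally uniformly in $z$. By \eqref{eq:fit} at the point $X_\tau$, it follows that, for each $R$,
\begin{equation}\label{eq:back}
\one_{E_\delta}\sup_{|z|\le R}\big|v_{X_\eta,r}(z)-Q_\delta(z-z^*)\big|\to0\quad\text{in probability.}
\end{equation}
For small $\alpha>0$ consider the set $G=\{|z|\le R: v_{X_\eta,r}(z)\le\alpha\}$, which is determined by $X_\eta$. On $E_\delta\cap\{|z^*|\le R\}$, outside an event of vanishing probability, \eqref{eq:back} has three consequences:
\begin{itemize}
\item $z^*\in G$;
\item $G$ lies within distance $\sqrt{2\alpha/\beta}$ of an affine subspace of codimension two;
\item $G$ has distance at least $c\sqrt\eps$ from the origin, because $v_{X_\eta,r}(0)=\eps/2$ and $\sqrt{Q_\delta}$ has a bounded Lipschitz constant.
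\end{itemize}
The Brownian motion $\tilde W$ is independent of $X_\eta$. Planar Brownian motion does not hit points at positive times. Hence the probability that $\tilde W$ hits, by time $kL$, a given set with the last two properties tends to zero with $\alpha$. This is uniform in the set, since the subspaces that meet a fixed closed ball form a compact family. Letting $\delta\to0$, $\alpha\to0$ and $R\to\infty$ in turn gives $\bP(E_\delta)\to0$.

\emph{Step 3: Some trial succeeds.} Let $U_i$ be the interior of the set of points $x'$ such that
$$
\bP\big(v(X^{x'}_{\delta t})\le\eps\delta\big)\ge1/i\quad\text{whenever } t\le L,\ \delta\le1/i\text{ and }v(x')\le\eps\delta/2 .
$$
These sets increase and cover $\cS\cap\cD$. Indeed, otherwise Lemma \ref{lem:blow} would give a blow-up with $V(0)\le\eps/2$ and $\bP(V(W_t)<\eps)=0$ for some $t\le L$, which is impossible.

Call trial $j$ good if $\eta_j<\infty$, $X_{\eta_j}\in U_i$ and $s_{\eta_j}\le L$. Condition on the inspection times, and let $\delta\le1/i$. Given the past, a good trial yields $\theta_\eps\le\eta_j+L\delta$ with probability at least $1/i$, and the outcome is known by the next trial. So the probability that at least $k/2$ of the first $k$ trials are good and all of them fail is at most $(1-1/i)^{k/2}$. By Lemma \ref{lem:basic}(a) and Markov's inequality, the probability that $s_{\eta_j}>L$ for more than $k/2$ of these trials is at most $C/L$. Finally, if $X_\tau\in U_i$, then all trials up to $\tau+N\delta$ take place in $U_i$ once $\delta$ is small. Hence, up to $o(1)$ as $\delta\to0$,
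\begin{multline*}
\bP\big(\Os,\ \theta_\eps>\tau+(N+L)\delta\big)\\
\le\bP\big(\Os,\ \eta_k>\tau+N\delta\big)+(1-1/i)^{k/2}+\bP(\Os,\ X_\tau\notin U_i)+C/L .
\end{multline*}
Send $N$, $k$, $i$ and $L$ to infinity in this order.
\end{proof}

\subsection{Leading error terms of value functions}

We can now prove the main result.

\begin{Theorem}\label{thm:main}
Suppose (H.\ref{h:data})--(H.\ref{h:ren}) hold. For every $x\in\cC\cap\cD$, and hence for almost every $x\in\cC$,
\begin{equation}\label{eq:limit}
\lim_{\delta\to0}\frac{u_\delta(x)-u(x)}{\delta}=w(x):=\frac{\E\xi^2}{2}\,\E\big[e^{-\lam\tau}\mu(X_\tau)\big]
=\frac{\E\xi^2}{4}\,\E\big[e^{-\lam\tau}m(X_\tau);\,\Or\big].
\end{equation}
More generally, uniformly for bounded $s$,
\begin{equation}\label{eq:limitg}
w(x)-o(1)\le f_\delta(x,s)\le w(x)+\E\big[e^{-\lam\tau}g^*(X_\tau)\big]+o(1).
\end{equation}
\end{Theorem}

\begin{proof}
By \eqref{eq:uf} and dominated convergence, it suffices to prove \eqref{eq:limitg}. Fix $R>\max(C_1,1)$ and let $\eta=\inf\{t:v(X_t)\le R\delta\}$, so that $\eta\uparrow\tau$ as $\delta\downarrow0$. By Lemma \ref{lem:basic},
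$$
f_\delta(x,s)=\E Z,\qquad Z=e^{-\lam\eta}f_\delta(X_\eta,s_\eta)\in\big[0,\ C_1(1+s_\eta)\big].
$$

On $\Or$ we apply Lemma \ref{lem:reg} along each path of $W$, with $x_0=X_\tau$ and $y=-\sqrt{R/m(X_\tau)}$. The contribution of large values of $s_\eta$ is uniformly small by Lemma \ref{lem:basic}(a). Proposition \ref{prop:cell} and dominated convergence then give
$$
w(x)-o(1)\le\E[Z;\Or]\le w(x)+\E\big[e^{-\lam\tau}g^*(X_\tau);\Or\big]+o(1),
$$
as first $\delta\to0$ and then $R\to\infty$. Since $Z\ge0$, the lower bound in \eqref{eq:limitg} follows.

To bound $\E[Z;\Or^c]$, fix $\eps\in(0,1)$ and $N$, and put $\zeta=\tau+N\delta$. From time $\eta$ on, stop at $\theta_\eps$ if $\theta_\eps<\zeta$, and otherwise continue optimally from $\zeta$. With $\cG=\cF_\eta\vee\sigma(s_\eta)$, this rule gives $Z\le\E[Z'\mid\cG]$, where
$$
Z'=\delta^{-1}\E[A_\zeta\mid\cF_\tau]+e^{-\lam\theta_\eps}\big(\eps+g_\delta(X_{\theta_\eps})\big)\one_{\{\theta_\eps<\zeta\}}
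+C_1e^{-\lam\tau}(1+s_\zeta)\one_{\{\theta_\eps\ge\zeta\}} .
$$
The first term is at most $CN$ by \eqref{eq:wait}, so $Z'$ is uniformly integrable as $\delta\to0$. Since $\tau=\lim\eta$ and $X_\tau=\lim X_\eta$, L\'evy's zero-one law shows that
$$
\pi:=\bP(\Or^c\mid\cG)=\bP(\Or^c\mid\cF_\eta)\to\one_{\Or^c}\quad\text{in }L^1 .
$$
Hence $\E[Z;\Or^c]=\E[Z\pi]\le\E[Z'\pi]=\E[Z';\Or^c]+o(1)$.

On $\{\tau=\infty\}$ we have $\theta_\eps\ge\eta\to\infty$, so $Z'\to0$. On $\Os$ the first term of $Z'$ tends to $Ne^{-\lam\tau}\mu(X_\tau)=0$. The upper limit of the second term is at most $\eps+e^{-\lam\tau}g^*(X_\tau)$. The expectation of the third term over $\Os$ vanishes as $\delta\to0$ and then $N\to\infty$, by Lemmas \ref{lem:sing} and \ref{lem:basic}(a). Letting $\eps\to0$ gives
$$
\limsup_{\delta\to0}\E[Z;\Or^c]\le\E\big[e^{-\lam\tau}g^*(X_\tau);\Os\big],
$$
which completes the proof.
\end{proof}

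\begin{Remark}
The theorem justifies Richardson extrapolation: $2u_{\delta/2}-u_\delta-u=o(\delta)$ at every point of $\cC\cap\cD$. It also shows that, among renewal schedules with a given mean gap, equal spacing minimizes the leading error, and that Poisson times double it.
\end{Remark}

\begin{Remark}\label{rmk:sing}
The event $\Or$ cannot always be omitted from \eqref{eq:limit}. Let $X$ be a linear Brownian motion and $\ell=0$, and let $\psi$ be smooth, equal to $x^2$ near $0$ and positive elsewhere. Then $u=u_\delta=0$, although $\cS=\{0\}$ and $m(0)=1$.
\end{Remark}

\subsection{Generic obstacles}

We next show that the situation of Remark \ref{rmk:sing} is exceptional. Monotone one-parameter families are also the basis of the generic regularity theory for the Laplacian; see \cite{FRS} and the references there. Let $u(x;\kappa)$ be the value function for the obstacle $\psi+\kappa$. It is concave in $\kappa$.

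\begin{Theorem}\label{thm:generic}
Suppose (H.\ref{h:data}) and (H.\ref{h:ren}) hold, and $\psi$ is $C^3$ near each of its points of differentiability. Then, for almost every $\kappa\in\R$, the problem with obstacle $\psi+\kappa$ satisfies $\mu(X_\tau)=\frac12m(X_\tau)$ a.s.\ on $\{\tau<\infty\}$, and
$$
\lim_{\delta\to0}\frac{u_\delta(x)-u(x)}{\delta}=\frac{\E\xi^2}{4}\,\E\big[e^{-\lam\tau}m(X_\tau)\big],
$$
for almost every starting point $x\in\cC$.
\end{Theorem}

\begin{proof}
For almost every $(x,\kappa)$, the point $x$ is tame for $u(\cdot;\kappa)$ and $u(x;\cdot)$ is twice differentiable at $\kappa$. Fix such a pair with $x\in\cC$, and normalize $\kappa=0$. For $h>0$ put $v^h=\psi+h-u(\cdot;h)$, so that $v^h\ge v$. Apply \eqref{eq:regret} to the stopping time $\tau$ in the two problems with obstacles $\psi\pm h$, and add the results. This gives
$$
\E\big[e^{-\lam\tau}v^h(X_\tau)\big]\le2u(x;0)-u(x;h)-u(x;-h)=O(h^2).
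$$
By Fatou's lemma and Theorem \ref{thm:main}, it suffices to show that $h^{-2}v^h(x_0)\to\infty$ at every singular point $x_0$ with $m_0>0$.

We first prove that, for $x'$ near $x_0$ and small $h$,
\begin{equation}\label{eq:hopf}
v^h(x')\ge v(x'+p)\qquad\text{whenever }|p|\le ch .
\end{equation}
Let $\psi$ be $C^3$, and hence $m$ Lipschitz, on $\overline{B}_{3\eps}(x_0)$, and let $|x'-x_0|<\eps$. Let $X$ and $X'$ start from $x'$ and $x'+p$, where $p\ne0$. Let $\zeta$ be the first time at which $X'\in\cS$ or the quantity
$$t+\eps^{-2}|X_t-x'|^2+|p|^{-2}|X'_t-X_t-p|^2$$
reaches $1$. By It\^o's formula, the expectation of this quantity at $\zeta$ is at most $C\E\zeta$. Hence $\bP(X'_\zeta\notin\cS)\le C\E\zeta$. The residual of $\psi+h$ is $m-\lam h$, so \eqref{eq:regret} and It\^o's formula give
$$
v^h(x')-v(x'+p)\ge\E\Big[e^{-\lam\zeta}\big(v^h(X_\zeta)-v(X'_\zeta)\big)+\int_0^\zeta e^{-\lam t}\big(\lam h+m(X'_t)-m(X_t)\big)\,dt\Big].
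$$
The first term is nonnegative if $X'_\zeta\in\cS$, and at least $-C|p|$ otherwise. So the right side is at least $(\lam e^{-\lam}h-C|p|)\E\zeta$, which proves \eqref{eq:hopf}.

Suppose now that $v^h(x_0)\le C_2h^2$ along a sequence $h\to0$. We may assume that $v_{x_0,h}$ converges to a quadratic form $Q$ with trace $m_0$. Start $X$ from $x_0$, fix $t>0$, and put $W^h_t=W_{h^2t}/h$. As in \eqref{eq:Aid}, we have $h^{-2}\E v^h(X_{h^2t})\le C_2+m_0t+o(1)$. Apply \eqref{eq:hopf} at $x'=X_{h^2t}$ with $p=c'h\,\sigma(x_0)W^h_t/|W^h_t|$, where $c'>0$ is small. By \eqref{eq:fit}, \eqref{eq:euler} and Fatou's lemma,
$$
C_2+m_0t\ge\E\Big[Q(W_t)\Big(1+\frac{c'}{|W_t|}\Big)^2\Big]\ge m_0t+\frac{2c'm_0}{n}\,\E|W_t| .
$$
This fails for large $t$.
\end{proof}

\subsection{Approximation of action regions}

The local analysis also locates the computed action region $\{u_\delta\ge\psi\}$ near regular points.

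\begin{Corollary}
Suppose (H.\ref{h:data})--(H.\ref{h:ren}) hold. Let $x_0$ be regular, $x_\delta\to x_0$ and $v(x_\delta)/(m_0\delta)\to y^2>0$. For small $\delta$, the point $x_\delta$ belongs to $\{u_\delta\ge\psi\}$ if $y^2<a^2$, and does not if $y^2>a^2$. For the penalty scheme, $a=1/\sqrt2$ and $\rho(u^\rho-\psi)(x_0)\to(1-e^{-1})m_0$.
\end{Corollary}

\begin{proof}
Take $y\le0$. By Lemma \ref{lem:reg}, $\delta^{-1}(u_\delta-\psi)(x_\delta)\to m_0(\E\Lambda(y,\xi)-y^2)$, and this includes the case $x_\delta=x_0$, $y=0$. Now apply Proposition \ref{prop:cell}. For exponential $\xi$ the steps of the walk are two-sided exponential, and $H$ is exponential with mean $1/\sqrt2$.
\end{proof}

For equally spaced dates, $a\approx0.5826$ is Chernoff's constant \cite{Chernoff}.

\section{Extension to quasi-variational inequalities}\label{sec:qvi}

Let $\cI$ be a finite set of regimes, each with data $b_i,\sigma_i,\ell_i$ and an operator $\cL_i$ as in \eqref{eq:vi}. We consider
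\begin{equation}\label{eq:qvi}
\max\{-\cL_iu_i-\ell_i,\ u_i-\cM_iu\}=0,\qquad
\cM_iu(x)=\min_{(j,z)\in Z_i}\big[u_j(x+z)+K_i(j,z)\big],
\end{equation}
where $Z_i\subset\cI\times\R^d$ is nonempty and compact, and $K_i\ge\kappa_0>0$ is continuous. Let $u$ be the bounded solution. Each $u_i$ is the value \eqref{eq:J} for the obstacle $\psi_i=\cM_iu$. From now on we regard the regime as part of the state and use the earlier notation with $\psi=\cM u$.

\begin{Assumption}\label{h:hyp}
The functions $b_i,\sigma_i,\ell_i$ are smooth and bounded together with all their derivatives. Each $\cL_i$ satisfies the parabolic H\"ormander condition at every point, and $\lam$ is sufficiently large.
\end{Assumption}

The operator $\cM$ does not increase Lipschitz or semiconcavity constants. Hence $u$ and $\cM u$ are Lipschitz and semiconcave \cite[Remark 4.1 and Section 5]{RZ}, and (H.\ref{h:data}) holds. H\"ormander's condition has two consequences that we use \cite{Hor,IK}. First, $u$ is smooth in $\cC$, so $\cC\subset\cD$. Second, for $t>0$ the variable $X^x_t$ has a jointly continuous density, so its law is continuous in $x$ in total variation.

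\begin{Assumption}\label{h:M}
There is $c_0>0$ with the following property. At each $x\in\cS\cap\cD$ the minimizer in $\cM u(x)$ is unique, the resulting state $\Gamma(x)$ satisfies $v(\Gamma(x))\ge c_0$, and $\cM u$ is $C^2$ near $x$.
\end{Assumption}

This condition is automatic in two basic cases.

\begin{Proposition}\label{prop:M}
Under (H.\ref{h:hyp}), condition (H.\ref{h:M}) holds for
\begin{enumerate}[(a)]
\item switching between two regimes: $\cM_1u=u_2+k_{12}$ and $\cM_2u=u_1+k_{21}$, with constants $k_{12},k_{21}>0$;
\item impulse control: $\cM u(x)=\min_{z\in\R^d}[u(x+z)+K(z)]$, where $K>0$ is smooth and coercive, $D^2K$ is positive definite, and $K(z+z')<K(z)+K(z')$ for all $z,z'$.
\end{enumerate}
\end{Proposition}

An example of (b) is $K(z)=\kappa_0+k\sqrt{\eps^2+|z|^2}$ with $k,\eps>0$, a smoothed fixed plus proportional cost.

\begin{proof}
In case (a), $v_i(x)=0$ implies $v_j(x)=k_{12}+k_{21}$ for $j\ne i$, so $u_j$ is smooth near $x$.

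In case (b), coercivity confines all minimizers to the interior of a fixed ball $Z$. Let $x\in\cS\cap\cD$, let $z$ be a minimizer at $x$, and let $z'$ be a minimizer at $y=x+z$. Comparing $z$ with $z+z'$ gives $v(y)\ge K(z)+K(z')-K(z+z')\ge c_0$. In particular, $u$ is smooth near $y$. We have $u(x')\le u(y)+K(y-x')$ for all $x'$, with equality at $x'=x$. Hence $Du(x)=-DK(z)$, which determines $z$ uniquely.

Suppose that the nonnegative matrix $D^2u(y)+D^2K(z)$ has a null vector $q\neq0$. One of the vectors $p$ in Definition \ref{def:tame} satisfies $p\cdot D^2K(z)q\ne0$. For every $t\in\R$, the bounds $u(x\pm hp)\le u(y\pm htq)+K(z\pm h(tq-p))$ give
$$
\liminf_{h\downarrow0}h^{-2}\big(2u(x)-u(x+hp)-u(x-hp)\big)\ge2t\,p\cdot D^2K(z)q-p\cdot D^2K(z)p .
$$
This contradicts $x\in\cD$. The minimizer is therefore nondegenerate, and $\cM u$ is smooth near $x$ by the implicit function theorem.
\end{proof}

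Let $\cT_\delta\phi$ be the restricted stopping value \eqref{eq:dp} for the obstacle $\cM\phi$. The map $\cT_\delta$ is a contraction in the supremum norm, and in this section $u_\delta$ denotes its fixed point. For exponential $\xi$ and $\delta=1/\rho$, this is the solution of the penalty scheme studied in \cite{RZ},
$$-\cL_iu^\rho_i-\ell_i+\rho(u^\rho_i-\cM_iu^\rho)^+=0 .$$

The errors made after an intervention perturb the obstacle at order $\delta$, and so they select among the optimal stopping times. For a bounded Borel function $g$, define
$$
\cV[g](x)=\inf\big\{\E\big[e^{-\lam\tau'}(c_\xi\mu+g)(X_{\tau'})\big]:\ \tau'\text{ is an optimal $(\cF_t)$-stopping time for }u(x)\big\}.
$$
The following sharpening of \eqref{eq:limitg} is proved in Appendix \ref{app}.

\begin{Proposition}\label{prop:pert}
Suppose (H.\ref{h:data})--(H.\ref{h:ren}) hold. For $x\in\cC\cap\cD$ and $s\ge0$,
$$
\cV[g_*](x)\le\liminf_{\delta\to0}f_\delta(x,s)\le\limsup_{\delta\to0}f_\delta(x,s)\le\cV[g^*](x).
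$$
\end{Proposition}

\begin{Theorem}\label{thm:qvi}
Suppose (H.\ref{h:ren})--(H.\ref{h:M}) hold. Then $(u_\delta-u)/\delta$ converges, locally uniformly in $\cC$, to the unique bounded continuous solution of
\begin{equation}\label{eq:wqvi}
w=\cV[w\circ\Gamma]\quad\text{in }\cC .
\end{equation}
If $\tau$ is the only optimal stopping time from each point of $\cC$, then
$$
w(x)=\frac{\E\xi^2}{2}\,\E\sum_{k\ge1}e^{-\lam\tau_k}\mu(X_{\tau_k-}),\qquad \mu(X_{\tau_k-})\in\big\{0,\ \tfrac12m(X_{\tau_k-})\big\},
$$
where $X$ is now the optimally controlled process, $\tau_k$ are its intervention times, and $m=\cL(\cM u)+\ell$.
\end{Theorem}

\begin{proof}
\emph{Step 1: A first-order bound.} We use a concavity argument in the manner of \cite{HJ}. The map $\cT_\delta$ is monotone and concave, and $u\le\cT_\delta u\le u+C_3\delta$ by Lemma \ref{lem:basic}(b). In particular, $u_\delta\ge u$. The constant $\underline u=-\kappa_0-\sup|\ell|/\lam$ satisfies $\cT_\delta\underline u\ge\underline u+\kappa_0$. For small $\delta$ put $\beta=2C_3\delta/\kappa_0$, $\phi=(1-\beta)u_\delta+\beta\underline u$ and $D=\sup(\phi-u)$. Then
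$$\phi+\beta\kappa_0\le\cT_\delta\phi\le u+C_3\delta+D^+,$$
which forces $D\le0$. As $u_\delta\le\sup|\ell|/\lam$, the functions $w_\delta=(u_\delta-u)/\delta$ are nonnegative and uniformly bounded. The same is then true of $g_\delta=(\cM u_\delta-\cM u)/\delta$, and with this perturbation $w_\delta=\E f_\delta(\cdot,\xi)$.

\emph{Step 2: Compactness.} Let $\zeta$ be the exit time from a closed ball in $\cC$, and let $t>0$. For small $\delta$, Lemma \ref{lem:basic}(c) holds with equality at $t\wedge\zeta$. Hence, for $x$ in the ball,
$$
\big|w_\delta(x)-e^{-\lam t}\E\phi_\delta(X^x_t)\big|\le C\,\bP(\zeta\le t),\qquad \phi_\delta=\E f_\delta(\cdot,s_t)\in[0,C].
$$
The right side is uniformly small near the centre of the ball when $t$ is small. Since the law of $X^x_t$ is continuous in total variation, $(w_\delta)$ is equicontinuous on compact subsets of $\cC$ for small $\delta$.

\emph{Step 3: The limit.} Let $w_\delta\to w$ locally uniformly in $\cC$ along a sequence. Let $x\in\cS\cap\cD$ and $x_\delta\to x$, and let $y_\delta$ and $y'_\delta$ be the states reached by minimizers of $\cM u(x_\delta)$ and $\cM u_\delta(x_\delta)$. Both converge to $\Gamma(x)\in\cC$ by (H.\ref{h:M}), and $w_\delta(y'_\delta)\le g_\delta(x_\delta)\le w_\delta(y_\delta)$. Thus $g_*=g^*=w\circ\Gamma$ on $\cS\cap\cD$. Proposition \ref{prop:pert} and Lemma \ref{lem:tame} now give \eqref{eq:wqvi}.

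Since $v$ is Lipschitz and the coefficients are bounded, $\sup_{\{v\ge c_0\}}\E e^{-\lam\tau}<1$. As $\Gamma$ takes values in $\{v\ge c_0\}$, two bounded solutions of \eqref{eq:wqvi} agree on this set, and then on $\cC$. So the whole family converges. The last formula follows by iterating \eqref{eq:wqvi}.
\end{proof}

\section{Extension to finite horizons and Bermudan options}\label{sec:finite}

For $t\le T$ let $u(t,x)=\inf_{\theta\le T-t}J(x,\theta)$. Let $u_\delta(t,x)$ be the value when $\theta$ must be an inspection time or $T-t$. We regard $(t,x)$ as the state, with drift $(1,b)$ and no noise in the first coordinate, and define $\cC$, $\cD$, $\mu$ and $\tau\le T-t$ accordingly.

\begin{Theorem}\label{thm:finite}
Let $b,\sigma,\ell,\psi$ be as in (H.\ref{h:data}), let $\lam>0$ be arbitrary, and suppose (H.\ref{h:ren}) holds. Assume that $\psi$ is $C^2$ near each of its points of differentiability. Then, at every $(t,x)\in\cC\cap\cD$, and hence almost everywhere in $\cC$,
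$$
\lim_{\delta\to0}\frac{u_\delta(t,x)-u(t,x)}{\delta}=\frac{\E\xi^2}{2}\,\E\big[e^{-\lam\tau}\mu(t+\tau,X_\tau);\ \tau<T-t\big].
$$
On $\{\tau<T-t\}$ we have $\mu(t+\tau,X_\tau)\in\{0,\frac12m(X_\tau)\}$ a.s. If $C^2$ is replaced by $C^3$, then for almost every vertical shift of $\psi$ and almost every $(t,x)\in\cC$, this multiplier equals $\frac12m(X_\tau)$ a.s.
\end{Theorem}

\begin{proof}
Rescale the remaining time to $[0,1]$, as in \cite{BCQ}. The coefficients become $(T-t)b$ and $\sqrt{T-t}\,\sigma$, and the costs are multiplied by smooth positive functions of $t$. The estimates \eqref{eq:flow} below, with $t$ as a parameter, show that the cost of a fixed stopping time in $[0,1]$ is Lipschitz and semiconcave in $(t,x)$. The constants are uniform in the stopping time when $T-t$ lies in a compact subset of $(0,\infty)$. The same is therefore true of $u$, which is also continuous up to $T$.

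The proof of Lemma \ref{lem:tame} applies after truncating $\eta$ at $T-t-\eps$, and shows that the state at $\tau$ is tame on $\{\tau<T-t\}$. Section \ref{sec:structure}, Lemmas \ref{lem:reg} and \ref{lem:sing}, and the proof of \eqref{eq:hopf} use the regularity of $u$ only in a time strip around that state. They hold unchanged, with $\Or$ and $\Os$ defined as subsets of $\{\tau<T-t\}$. In the proof of Theorem \ref{thm:main}, take $g_\delta=0$ and stop all processes at the horizon. On the additional event $\{\tau=T-t\}$ we have $A_\zeta=0$, and stopping at the horizon has no regret. So the third term of $Z'$ is absent and $Z'\le\eps$ there. The remaining arguments are unchanged.
\end{proof}

\begin{Corollary}\label{cor:put}
Let $b,\sigma$ be bounded with bounded Lipschitz derivatives, and let $r>0$. Suppose that $e^{-rt}e^{X^i_t}$ is a martingale for $i\le q$ and all starting points, where $1\le q\le d$, and let $\beta(x)=\sum_{i\le q}\beta_ie^{x_i}$ with $\beta_i>0$. Let $P$ be the price of the American put with payoff $(K-\beta)^+$ and maturity $T$. Let $P_k$ be the price of the Bermudan put with exercise dates $T/k,2T/k,\dots,T$. For almost every $(x,T,K)$ with $P>(K-\beta(x))^+$,
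$$
\lim_{k\to\infty}k\,(P-P_k)=\frac{rKT}{4}\,\E\big[e^{-r\tau};\ \tau<T,\ \beta(X_\tau)<K\big].
$$
\end{Corollary}

\begin{proof}
Apply Theorem \ref{thm:finite} with $\lam=r$, $\ell=0$, $\xi\equiv1$ and $\psi_K=\min(0,\beta-K)$. The residual is $rK$ on $\{\beta<K\}$ and $0$ on $\{\beta>K\}$. In the proof of Theorem \ref{thm:generic}, replace $\psi\pm h$ by $\psi_{K\mp h}$. This is legitimate because $\psi_K$ is concave in $K$, $\psi_{K-h}\le\psi_K+h$ everywhere, and equality holds for small $h$ near each point of $\{\beta<K\}$.
\end{proof}

\section{Conclusions}

We have determined the first-order error of penalty schemes, and of renewal restrictions on the stopping time, for degenerate obstacle problems with semiconcave data and piecewise smooth obstacles. The error depends on the schedule only through $\E\xi^2$, and on the model only through the discounted multiplier at the optimal stopping position. The same mechanism determines the error for hypoelliptic QVIs satisfying (H.\ref{h:M}).

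Three questions remain open: the size of the remainder, the extension to continuous controls, and the leading term for QVIs whose obstacle is only semiconcave. When the diffusion coefficient is controlled, the local problem is fully nonlinear, and we do not expect the factor one half to persist.

\appendix
\section{Proofs of Lemma \ref{lem:tame} and Propositions \ref{prop:cell} and \ref{prop:pert}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:tame}]
By truncation we may assume that $\eta\le N$. Let $p$ be one of the vectors in Definition \ref{def:tame}, and let $X^\pm$ start from $x\pm hp$. Let $\nabla X$ be the Jacobian of the flow, which is a.s.\ invertible at all times. For $C^{1,1}$ coefficients, the Burkholder--Davis--Gundy and Gronwall inequalities give
\begin{equation}\label{eq:flow}
\E\sup_{t\le N}|X^\pm_t-X_t|^4\le Ch^4,\qquad \E\sup_{t\le N}|X^\pm_t-X_t\mp h\nabla X_tp|^2\le Ch^4 .
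\end{equation}
We have $u(x')\le\E[\int_0^\eta e^{-\lam t}\ell(X^{x'}_t)\,dt+e^{-\lam\eta}u(X^{x'}_\eta)]$ for $x'=x\pm hp$. For $x'=x$ equality holds, because $A_\eta=0$. Take second differences, and use \eqref{eq:flow}, the semiconcavity of $\ell$, and the Lipschitz continuity of $\ell$ and $u$. With $p'=\nabla X_\eta p$, this gives
$$
\E\Big[e^{-\lam\eta}\big(2u(X_\eta)-u(X_\eta+hp')-u(X_\eta-hp')\big)\Big]\le2u(x)-u(x+hp)-u(x-hp)+Ch^2 .
$$
The integrand is at least $-Ch^2|p'|^2$. Divide by $h^2$ and apply Fatou's lemma along a sequence that realizes the lower limit at $x$. It follows that $X_\eta$ a.s.\ satisfies Definition \ref{def:tame} with the $d$ independent vectors $\nabla X_\eta p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cell}]
The step $Y$ of the walk is symmetric and has a density, with $\E Y^2=1$ and $\E Y^4=3\E\xi^2<\infty$. Hence the moments $h_j=\E H^j$ are finite for $j\le3$ \cite{Lai}. For a random variable $U$, write $\mathsf P_U\phi(y)=\E\phi(y+U)$. The Wiener--Hopf factorization \cite[Chapter XII]{Feller} reads
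\begin{equation}\label{eq:WH}
I-\mathsf P_Y=(I-\mathsf P_{-H})(I-\mathsf P_H).
\end{equation}
Expanding the characteristic functions to fourth order yields $2h_1^2=1$ and $8h_1h_3-6h_2^2=3\E\xi^2$.

Let $F(y)$ be the expected square of the first value above $-a$ of the walk started from $y$. Thus $F(y)=y^2$ for $y>-a$, and $F=\mathsf P_HF$ on $(-\infty,-a]$. Since $\E(y+H)^2-y^2=2h_1(y+a)$, we have
$$
(\mathsf P_H-I)F(y)=2h_1(y+a)^+ .
$$
The function $D(y)=y^2-F(y)$ vanishes for $y>-a$ and solves the renewal equation $D=\mathsf P_HD+2h_1(y+a)^-$. So $D>0$ for $y<-a$, and $D(-a)=0$. Moreover, \eqref{eq:WH} gives
\begin{equation}\label{eq:sub}
(\mathsf P_Y-I)F(y)=2h_1\E\min\big(H,(y+a)^+\big)\ge0 .
\end{equation}

By the key renewal theorem, $F$ is bounded on $(-\infty,0]$, and $F(y)\to\E(O-a)^2$ as $y\to-\infty$. Here the stationary overshoot $O$ has mean $h_2/(2h_1)=a$ and second moment $h_3/(3h_1)$. Therefore
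$$
F(-\infty)=\frac{4h_1h_3-3h_2^2}{12h_1^2}=\frac{\E\xi^2}{4}.
$$

The function $G(y)=F(y)-(y^+)^2$ is bounded and satisfies $G(y)\le(y^-)^2$, with equality for $y>-a$. The process $(B_t^+)^2-\int_0^t\one_{\{B\ge0\}}$ is a martingale. By \eqref{eq:sub}, the process $G(B_t)+\int_0^t\one_{\{B\ge0\}}$, observed at the inspection times, is thus a submartingale. It is a martingale until the first inspection at which $B>-a$. Optional stopping, with bounded and monotone convergence, shows that this rule is optimal and that
$$\Lambda(y,s)=\E F(B_s)-(y^+)^2 .$$
The bound and the limit for $\Lambda$ follow. For $y\le0$ we have $\E\Lambda(y,\xi)=\mathsf P_YF(y)$, so the last assertion follows from \eqref{eq:sub} and the sign of $D$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pert}]
We begin with two facts.

(A) \emph{If $\eta$ is a stopping time, then $\mu(X_\eta)=0$ a.s.\ on $\{\eta<\tau^+\}$.} By Lemma \ref{lem:tame} and the strong Markov property, it suffices to show that $\tau^+=0$ a.s.\ when $X$ starts from $x_0\in\cS\cap\cD$ with $\mu(x_0)>0$. Otherwise $\tau^+>0$ a.s.\ by Blumenthal's law. Then \eqref{eq:Aconv}, for a centred blow-up and $\theta=1\wedge(\tau^+/r_k^2)$, gives $\mu(x_0)=0$.

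(B) \emph{Singular points do not accumulate at a point $x_0\in\cS\cap\cD$ with $\mu(x_0)>0$.} Otherwise a diagonal argument would produce a blow-up at $x_0$ that is a quadratic form with trace $m_0>0$, contrary to Theorem \ref{thm:class}.

We also use that every positive $(\cF_t)$-stopping time is \emph{announced}: it is the increasing limit of strictly smaller stopping times.

\emph{Upper bound.} Let $\tau'$ be optimal and announced by $(\tau_j)$. By (A), $X_{\tau_j}$ is singular whenever it lies in $\cS$. From a singular point with $m>0$ we have $\bP(X_t\in\cS)\to0$ as $t\to0$, by \eqref{eq:vconv}. So we may delay $\tau_j$ by a small constant on this event, and obtain stopping times $\eta_j\in[\tau_j,\tau']$ with
$$\bP\big(X_{\eta_j}\in\cS,\ m(X_{\eta_j})>0\big)\le1/j .$$
At a point of $\cS\cap\cD$ with $m=0$, stopping at the first inspection shows that $f_\delta\le g^*+o(1)$. At a point of $\cC\cap\cD$ we have \eqref{eq:limitg}. Let $\eta_j'\le\tau'$ be the first visit to $\cS$ at or after $\eta_j$. Lemma \ref{lem:basic} gives
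$$
\limsup_{\delta\to0}f_\delta(x,s)\le\E\big[e^{-\lam\eta_j'}(c_\xi\mu+g^*)(X_{\eta_j'})\big]+C/j .
$$
Now $\eta'_j\to\tau'$, the function $g^*$ is upper semicontinuous, and $\mu(X_{\eta'_j})=0$ unless $\eta_j'=\tau'$, by (A). Letting $j\to\infty$ and minimizing over $\tau'$ proves the upper bound.

\emph{Lower bound.} Let $(\tau_j)$ announce $\tau^+$, and let $\tau_j'\le\tau^+$ be the first visit to $\cS$ at or after $\tau_j$. Put
$$
U=c_\xi e^{-\lam\tau^+}\mu(X_{\tau^+}),\qquad U_j=\E\big[c_\xi e^{-\lam\tau_j'}\mu(X_{\tau_j'})\mid\cF_{\tau_j}\big].
$$
By (A) and (B), $\tau_j'=\tau^+$ for large $j$ on $\{U>0\}$, and $\mu(X_{\tau_j'})=0$ on $\{\tau'_j<\tau^+\}$. Hence $U_j\to U$ in $L^1$.

Let $\theta_\delta$ be optimal for $f_\delta(x,s)$. On $\{\theta_\delta>\tau_j\}$, apply the lower bound in \eqref{eq:limitg}, with zero perturbation, at the state $X_{\tau_j}$. (If this state lies in $\cS$, then $U_j=0$ by (A).) We obtain
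\begin{equation}\label{eq:low}
f_\delta(x,s)\ge\E\big[U\one_{\{\theta_\delta>\tau_j\}}+e^{-\lam\theta_\delta}g_\delta(X_{\theta_\delta})\big]-\E|U-U_j|-o(1).
\end{equation}

The times $\theta_\delta$ are randomized $(\cF_t)$-stopping times. By the Baxter--Chacon compactness theorem \cite{BC,Meyer}, every sequence of them has a subsequence with the following property. There is a randomized stopping time $\theta$, that is, a mixture of ordinary ones, such that $\liminf\E\Psi_{\theta_\delta}\ge\E\Psi_\theta$ for every nonnegative measurable process $\Psi$ with lower semicontinuous paths on $[0,\infty]$. Choose the sequence so that it realizes $\liminf f_\delta(x,s)$.

The choice $\Psi_t=A_t+e^{-\lam t}v(X_t)$ shows that $\theta$ is optimal for $u(x)$, and hence so are almost all the stopping times in the mixture. Next let $\tilde g$ be the lower semicontinuous envelope of $\inf_{\delta\le\delta_0}g_\delta$, and take $\Psi_t=U\one_{\{t>\tau_j\}}+e^{-\lam t}\tilde g(X_t)$. By (A), $U\one_{\{\theta>\tau_j\}}\ge c_\xi e^{-\lam\theta}\mu(X_\theta)$, and $\tilde g\uparrow g_*$ as $\delta_0\downarrow0$. Therefore \eqref{eq:low} gives
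$$
\liminf_{\delta\to0}f_\delta(x,s)\ge\E\big[e^{-\lam\theta}(c_\xi\mu+g_*)(X_\theta)\big]-\E|U-U_j|\ge\cV[g_*](x)-\E|U-U_j| .
$$
Letting $j\to\infty$ completes the proof.
\end{proof}

\end{document}
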